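# Integer rounding fails for a positive proportion of cutting stock instances

Claude

*Autonomous unpublished manuscript*

The excess of a cutting stock instance is its optimal value minus the rounded-up value of its linear programming relaxation. In experiments the excess is nearly always zero. We prove that when $n$ lengths are drawn independently and uniformly between zero and the stock length, each fixed nonnegative integer occurs as the excess with a probability that stays bounded away from zero as $n\to\infty$. The same holds for integer lengths if the stock length is large. We also construct smooth densities, arbitrarily close to the uniform one, for which the excess tends to infinity in probability. The proofs rest on cutting stock problems whose excess is large for most demand vectors in an open cone.

*Key words:* Cutting Stock Problem, Integer Rounding, Random Instances.

## 1. Introduction

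Suppose that $w_i$ pieces of length $a_i\le b$, for $i=1,\dots,m$, are to be cut from rolls of length $b$. Let $M$ be the matrix whose rows are the *patterns*, that is, the vectors $x\in\mathbb Z_+^m$ with $a\cdot x\le b$. The least number of rolls is the value of

$$\min\ 1\cdot y\quad\text{s.t.}\quad yM\ge w,\quad y\ge0,\ y\text{ integral}.\tag{CS}$$

As in Marcotte (1985), we write $(a_1,\dots,a_m:b)$ for this problem. An *instance* consists of a problem and a demand vector $w$. Let $s$ be the value of (CS), and let $r$ be the value of its linear relaxation (Gilmore and Gomory (1961)). We call

$$e=s-\lceil r\rceil$$

the *excess* of the instance. The instance has the integer round-up (IRU) property if $e=0$.

Marcotte (1985), starting from the observation that practical instances tend to have this property, proved it for several classes of problems. She later found an instance without it (Marcotte (1986)). Scheithauer and Terno (1995) conjectured that $e\le1$ always holds. This was disproved by OpenAI (2026), who showed that the excess is unbounded. Doron-Arad (2026) did the same with three pieces per roll, and Ripatti (2026) obtained an excess of order $\sqrt{\log n/\log\log n}$ with $n$ pieces. The excess is always $O(\log n)$ (Hoberg and Rothvoss (2017)).

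These counterexamples have specially chosen lengths and demands, and they do not tell us how often rounding fails. Computational experience suggests that it almost never does (see Wäscher and Gau (1996) and Caprara et al. (2015)). It is therefore natural to expect that the proportion of instances with the IRU property, or at least with $e\le1$, tends to one as the instances grow. We show that this is false, and that it remains false with any constant in place of 1. Let $k\ge0$ be a fixed integer.

* **Uniform lengths (Theorem 4.2).** For all sufficiently large $n$ and $b$, a fraction at least $c_k>0$ of the $b^n$ lists of $n$ lengths from $\{1,\dots,b\}$ have excess exactly $k$. The corresponding statement holds for stock length 1 and independent lengths uniform on $(\alpha,\beta]$, whenever $0\le\alpha<1/3$ and $1-\alpha\le\beta\le1$.
* **Nearly uniform lengths (Theorem 5.4).** There is a $C^\infty$ function $h$ on $[0,1]$ such that, for every fixed $\varepsilon\in(0,1)$, the excess of $n$ independent lengths with density $1+\varepsilon h$ tends to infinity in probability.
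* **Random demands (Theorem 3.9).** For every $\eta>0$ there is a problem $(a_1,\dots,a_m:b)$ such that, for every $N\ge1$, all but a fraction $\eta$ of the demand vectors in $\{0,\dots,N\}^m$ give an excess greater than $k$.

The constants $c_k$ given by the proof are extremely small, and we claim no useful rate in the second statement. The results are thus compatible with the experiments, but they rule out the natural asymptotic explanation of them.

The proof has two parts. In Section 3 we construct problems whose excess is large for most residue classes of demands throughout the cone of an optimal basis, which is the setting of Gomory (1965). In Sections 2 and 4 we show that a uniformly random instance reduces exactly to such a problem, with probability bounded away from zero, once its long pieces are cancelled against short ones. Section 5 carries out this reduction for infinitely many problems at once.

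Several ingredients come from earlier work. Trees of nested intervals, with branching large enough to outnumber resources borrowed from elsewhere in the tree, are used by OpenAI (2026); the counting principle goes back to Chalermsook and Chuzhoy (2010). Doron-Arad (2026) and Ripatti (2026) encode an interval by three pieces of length near $1/3$, and the factor 8 of Section 3 also appears in Ripatti's encoding. The random walk that compares long and short pieces is that of Knödel (1981) and Lueker (1982), and Rhee (1993) showed that rolls with three pieces matter at the scale $\sqrt n$ of this walk. What we add is a lower bound that withstands fluctuations in all the demands, and the exact reduction of random instances to it.

From now on lengths are divided by $b$, so that rolls have length 1, and real lengths are allowed. An instance is then a finite list $I$ of pieces, with values $s(I)$, $r(I)$ and $e(I)$. The symbol $[\,\cdot\,]$ around a statement equals 1 if the statement is true and 0 otherwise.

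## 2. Preliminary lemmas

A *plan* is a nonnegative combination of finitely many patterns, and its *value* is the sum of the coefficients. By discarding surplus pieces we may assume that a plan for $I$, whether integral or fractional, produces exactly the pieces of $I$.

**Lemma 2.1.** *Suppose that, for every $t$, a plan produces at least as many pieces of length $\ge t$ as $I$ contains. Then its value is at least $r(I)$, and at least $s(I)$ if the plan is integral.*

**Proof.** Assign the pieces produced to the pieces of $I$ in decreasing order of length, splitting coefficients if the plan is fractional. Each piece of $I$ receives pieces at least as long as itself. Shorten these and discard the rest. □

Call a piece *long* if its length exceeds $1/2$, and *short* otherwise. For $0<t\le1/2$ put

$$W(t)=\#\{\text{pieces with length in }[t,\tfrac12]\}-\#\{\text{pieces with length in }(\tfrac12,1-t]\},$$

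$$V(t)=\max_{t\le u\le1/2}W(u).$$

The function $V$ is a nonincreasing, left-continuous step function with nonnegative integer values. Hence there is a unique list $I^\circ$ of short pieces that has exactly $V(t)$ pieces of length $\ge t$ for each $t$. We call its members the *survivors* of $I$. If $t$ is the length of a survivor, then $W(t)=V(t)$ and $I$ has a piece of length $t$.

**Lemma 2.2.** *Suppose that $I$ has $L$ long pieces and that all its survivors are longer than $1/4$. Then $s(I)=L+s(I^\circ)$ and $r(I)=L+r(I^\circ)$. In particular $e(I)=e(I^\circ)$.*

**Proof.** Take a plan for $I^\circ$. For each long piece, of length $x$ say, add a roll cut into $x$ and $1-x$. Since $V\ge W$, the resulting plan satisfies the hypothesis of Lemma 2.1 for $I$. This gives both upper bounds.

Conversely, take a plan producing exactly $I$. The patterns containing a long piece have total weight $L$. Each of them contains at most one short piece longer than $1/4$. For $t>1/4$, they can contain a short piece of length $\ge t$ only if the long piece has length at most $1-t$. The other patterns therefore produce at least $W(t)$ pieces of length $\ge t$. This number is nonincreasing in $t$, so it is at least $V(t)$. As all survivors are longer than $1/4$, Lemma 2.1 applies to these patterns and $I^\circ$. □

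**Lemma 2.3.** (a) *Let $t_1$ be the length of a survivor, and add to $I$ a piece of length $t_0\in[t_1,1/2]$. Then the number of survivors in $[t_1,t_0]$ increases by one, the other survivors are unchanged, and $t_1$ is still the length of a survivor.*

(b) *Adding a long piece of length $1-t_0$, where $t_0$ is less than the length of every survivor, does not change the survivors.*

**Proof.** (a) The function $W$ increases by 1 on $(0,t_0]$. So $V$ is unchanged above $t_0$ and increases by at most 1 elsewhere. For $t\le t_1$ the maximum defining $V(t)$ is attained in $[t,t_1]$, so $V(t)$ increases by exactly 1. The three assertions follow.

(b) The function $W$ decreases on $(0,t_0]$ and is unchanged elsewhere, while each maximum defining $V$ is attained above $t_0$. □

The next lemma locates the survivors when $W$ is known approximately. Let $0\le\alpha<1/2$. Let $g$ and $\psi$ be continuous nonnegative functions on $[\alpha,1/2]$ such that $\psi$ vanishes exactly on $F=\operatorname{supp}g\cup\{1/2\}$. Put

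$$\varphi(t)=\int_t^{1/2}g-\psi(t).\tag{2.4}$$

**Lemma 2.5.** *Suppose that all pieces of $I$ are longer than $\alpha$ and that, for some $H\ge0$ and $\nu,\eta>0$,*

$$|W(t)-H-\nu\varphi(t)|\le\eta\nu\qquad\text{for }\alpha<t\le\tfrac12.\tag{2.6}$$

*Then the length $t$ of every survivor satisfies $\psi(t)\le2\eta$. Moreover, the number of survivors in any interval $K\subseteq(\alpha,1/2]$ is within $2\eta\nu$ of $\nu\int_Kg+H[1/2\in K]$.*

**Proof.** Let $\Phi(t)=\int_t^{1/2}g$. Then $\Phi$ is nonincreasing and $\varphi\le\Phi$. If $t'$ is the first point of $F$ in $[t,1/2]$, then $\varphi(t')=\Phi(t)$. Hence $\max_{[t,1/2]}\varphi=\Phi(t)$, and (2.6) gives $|V-H-\nu\Phi|\le\eta\nu$. The second assertion follows by taking differences. The first follows because $W=V$ at the length of a survivor. □

In particular, any given neighbourhood of $F$ contains all the survivors if $\eta$ is small enough.

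## 3. Cutting stock problems defined by trees

A *tree* will be grown from its root in finitely many steps. At step $i=1,\dots,m$, a current leaf $v_i$ is *split*: it receives $N_i$ children, ordered from left to right. These children have *rank* $i$, and the root $v_1$ has rank 0. We write $\rho(z)$ for the rank of a node $z$, so that $\rho(v_i)<i$. The node $z$ has *weight* $\mu(z)=\mu_{\rho(z)}$, where

$$\mu_0=1,\qquad N_i=\frac{2^{i+1}}{\mu_{i-1}},\qquad \mu_i=\frac{\mu(v_i)}{N_i}.$$

By induction, $1/\mu_i$ and $N_i\ge4$ are integers. Since $\mu_i\le2^{-i-1}\mu_{i-1}$,

$$\sum_{i=1}^m\frac{\mu_i}{\mu_{i-1}}<\frac12.\tag{3.1}$$

Put $\Delta=\sum_i\mu(v_i)$. We regard each node as lying below itself. Splitting all current leaves below a node $z$ increases $\Delta$ by $\mu(z)$, so $\Delta$ can be made as large as we please by splitting below any given node. Number the leaves $1,\dots,P$ from left to right. For $p\le q$, let $z(p,q)$ be the lowest node that has both $p$ and $q$ below it.

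Choose positive numbers $\ell_0=1,\ell_1,\dots,\ell_m$ such that

$$\ell_{i+1}\le\frac{\ell_i}{5},\qquad\text{and}\qquad \ell_{i+1}\le\frac{\ell_i}{5N_j}\ \text{ whenever }\rho(v_j)=i.\tag{3.2}$$

Each node $z$ receives a closed interval $J(z)$ of length $\ell_{\rho(z)}$. The root receives $[0,1]$. The children of $v_j$ receive equally spaced subintervals of $J(v_j)$, in order, with the first and last at the two ends of $J(v_j)$. If $\rho(v_j)=i$, then $N_j\ell_j\le\ell_i/5$. The gaps between these subintervals are therefore longer than $4\ell_i/(5N_j)\ge4\ell_{i+1}$.

Fix $0<\theta\le1/100$. For $|\lambda|\le1$ and $u,u'\in[0,1]$, consider pieces of lengths

$$A(\lambda)=\tfrac13+\theta\left(-4-\tfrac{\lambda}{10}\right),\qquad B(u)=\tfrac13+\theta\left(1-\tfrac{u}{10}\right),\qquad C(u')=\tfrac13+\theta\left(3+\tfrac{u'}{10}\right),$$

and pieces $T$ with length in $(0.45,0.5]$. We call $u$ and $u'$ *positions*. All these lengths exceed $0.29$. Any two of the pieces fit in a roll, no four do, and no three do if one of them is a $T$. Triples of the forms $AAA$, $AAB$, $AAC$ and $ABB$ always fit. A triple $ABC$ fits exactly when $u'-u\le\lambda$. No other triple fits.

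The tree defines the following $m+2P+2$ *types* of pieces:

* $A_i$, for $1\le i\le m$: the pieces $A(\lambda)$ with $\ell_i<\lambda<2\ell_i$;
* $A_*$: the pieces $A(\lambda)$ with $|\lambda|<\ell_m/2$;
* $B_p$, for each leaf $p$: the pieces $B(u)$ with $u$ in the open first quarter of $J(p)$;
* $C_p$, for each leaf $p$: the pieces $C(u')$ with $u'$ in the open last quarter of $J(p)$;
* $T$.

The lengths of each type form an interval, which we call its *window*. The windows are disjoint.

**Lemma 3.3.** *Let $u\in J(p)$ and $u'\in J(q)$ for leaves $p,q$, and let $A(\lambda)$ belong to one of the types. If $p=q$, assume also that $B(u)$ and $C(u')$ are of types $B_p$ and $C_p$. Then the three pieces fit in a roll if and only if either $p>q$, or $p\le q$ and $A(\lambda)$ is of type $A_j$ with $1\le j\le\rho(z(p,q))$.*

**Proof.** If $p>q$, then $u'-u<-4\ell_m<\lambda$. Let $p\le q$ and $i=\rho(z(p,q))$. Then $u'-u\le\ell_i$, so every $A_j$ with $j\le i$ fits. If $p<q$, then $u'-u>4\ell_{i+1}$. If $p=q$, then $u'-u>\ell_i/2$. In both cases $u'-u$ exceeds every $\lambda$ that belongs to $A_*$ or to an $A_j$ with $j>i$. □

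Whether pieces from the windows fit together thus depends only on their types. For an instance made of such pieces, $s$, $r$ and $e$ are therefore functions of the vector $w=(w(\tau))$ that counts the pieces of each type $\tau$. (For $r$, share the places for each type proportionally among its pieces.) In this section patterns are multisets of types.

The following patterns are called *basic*:

1. $\{A_i,B_p,C_q\}$ for each child $z$ of each $v_i$, where $p$ and $q$ are the first and last leaves below $z$;
2. $\{A_*,B_{p+1},C_p\}$ for $1\le p<P$;
3. $\{A_*,A_*,C_P\}$, $\{A_*,B_1,B_1\}$, $\{C_P,C_P\}$ and $\{T,T\}$.

**Lemma 3.4.** *The basic patterns are the rows of a nonsingular square matrix.*

**Proof.** There are $(m+P-1)+(P-1)+4=m+2P+2$ of them. Let $f$ be a linear form vanishing on all of them. The third group gives $f(T)=f(C_P)=f(A_*)=f(B_1)=0$, and the second gives $f(B_{p+1})=-f(C_p)$.

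For a node $z$ with first leaf $p$ and last leaf $q$, put $f(z)=f(B_p)+f(C_q)$. Then $f$ vanishes at the root, and $f(v_i)$ is the sum of the values at the children of $v_i$. By the first group these values all equal $-f(A_i)$. Descending the tree, we find that $f(z)=0$ for all $z$ and $f(A_i)=0$ for all $i$. Finally $f(B_{p+1})=-f(C_p)=f(B_p)$, so $f=0$. □

Let $D$ be the absolute value of the determinant of this matrix. Every real vector $w$ is a unique linear combination of the basic patterns. We write $y(w)$ for the vector of coefficients. We write $\bar w$ for the sum of all basic patterns, so that $\bar w>0$ and $y(\bar w)=(1,\dots,1)$.

For each leaf $x$ define a linear form $f_x$ by

$$f_x(A_i)=f_x(A_*)=2,\qquad f_x(B_p)=2+[p\le x],\qquad f_x(C_q)=3+[q\ge x],\qquad f_x(T)=4,$$

and put

$$\pi(w)=\sum_x\mu(x)f_x(w)-\sum_{i=1}^m\mu_i\,w(A_i).$$

A pattern $\{A_j,B_p,C_q\}$ with $p\le q$ is said to *span* the leaves $p,\dots,q$ and to be *charged* to the node $z(p,q)$. By Lemma 3.3, this node has rank at least $j$.

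**Lemma 3.5.** *Let $S$ be a pattern.*

(a) *If $S$ spans $x$, then $f_x(S)=9$. Otherwise $f_x(S)\le8$.*

(b) *We have $\pi(S)\le8$, with equality if $S$ is basic. If $S$ is charged to a child of $v_i$ and contains $A_j$ with $j<i$, then $\pi(S)\le8-\mu_{i-1}/2$.*

*Consequently $1\cdot y(w)=\pi(w)/8$, and this equals $r(w)$ whenever $y(w)\ge0$.*

**Proof.** A triple of the form $ABC$ has $f_x(S)=7+[p\le x]+[q\ge x]$. If $p\le q+1$, this equals $8+[p\le x\le q]$. All other patterns have $f_x(S)\le8$, with equality for the basic patterns of the third group. This proves (a). Since the weights of the leaves sum to 1, it also proves (b) for patterns that are not charged.

If $S=\{A_j,B_p,C_q\}$ is charged to a child of $v_i$, then $j\le i$ and

$$\pi(S)=8+\sum_{x=p}^q\mu(x)-\mu_j\le8+\mu_i-\mu_j.$$

For a basic pattern we have equality and $j=i$. For $j<i$ we have $\mu_j-\mu_i\ge\mu_{i-1}/2$. The last assertion follows from linear programming duality, since $\pi$ has nonnegative coefficients. □

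We now bound $s(w)$ from below by rounding once at each split node. Fix a positive integer $G$ and suppose that $\Delta\ge8G+8$. For a demand vector $w$, define integers $R(z)$ from the leaves upwards. Put $R(x)=f_x(w)$ for a leaf $x$, and

$$R(v_i)=\frac1{N_i}\left(\sum_{z\text{ child of }v_i}R(z)-w(A_i)-\frac{2G}{\mu_{i-1}}\right)+\delta_i,\tag{3.6}$$

where $\delta_i\in[0,1)$ is chosen to make the right-hand side an integer. Let

$$\Gamma(w)=\sum_{i=1}^m\mu(v_i)\,\delta_i.$$

**Lemma 3.7.** *If $\Gamma(w)\ge2G$, then $s(w)>1\cdot y(w)+G/8$.*

**Proof.** Suppose that $w$ is cut exactly from $s$ rolls, where $8s\le\pi(w)+G$. Over these rolls, the nonnegative numbers $8-\pi(S)$ sum to at most $G$. Let $n_z$ be the number of rolls charged to $z$. A roll charged to a child of $v_i$ contains either $A_i$ or some $A_j$ with $j<i$. By Lemma 3.5(b),

$$\sum_{z\text{ child of }v_i}n_z\le w(A_i)+\frac{2G}{\mu_{i-1}}.$$

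Let $\Lambda(z)$ be $8s$ plus the sum of the $n_{z'}$ over the nodes $z'$ on the path from the root to $z$, including $z$. We claim that $\Lambda(z)\ge R(z)$.

For a leaf $x$, every roll spanning $x$ is charged to a node on the path to $x$. Hence $f_x(w)\le\Lambda(x)$ by Lemma 3.5(a). If the claim holds for the children $z$ of $v_i$, then

$$N_i\Lambda(v_i)=\sum_z\bigl(\Lambda(z)-n_z\bigr)\ge\sum_zR(z)-w(A_i)-\frac{2G}{\mu_{i-1}}.$$

Since $\Lambda(v_i)$ is an integer, the claim holds for $v_i$. No roll is charged to the root, so $8s\ge R(v_1)$.

Now multiply (3.6) by $\mu(v_i)$ and sum over $i$. The terms $\mu(z)R(z)$ cancel, except at the root and the leaves. Using (3.1), we obtain

$$R(v_1)=\pi(w)-2G\sum_i\frac{\mu_i}{\mu_{i-1}}+\Gamma(w)>\pi(w)+G.$$

This is a contradiction. □

Call $w$ *obstructed* if $\Gamma(w)\ge2G+2$. The extra 2 is needed only in Section 5. Let $Q=N_1N_2\cdots N_m$.

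**Lemma 3.8.** *Fix the components of $w$ other than $w(A_1),\dots,w(A_m)$. Whether $w$ is obstructed then depends only on the residues of these $m$ numbers modulo $Q$. The fraction of residue vectors for which $w$ is not obstructed is less than $1/G$.*

**Proof.** Adding $Q$ to $w(A_i)$ lowers $R(v_i)$ by the integer $Q/N_i$. It lowers $R$ at the parent $v_j$ by the integer $Q/(N_iN_j)$, and so on up to the root. No $\delta_j$ changes.

Now take the residues independent and uniform. The number $\delta_i$ depends only on $w(A_i),\dots,w(A_m)$. Given $w(A_{i+1}),\dots,w(A_m)$, it is uniform on $\{0,1/N_i,\dots,1-1/N_i\}$. So the $\delta_i$ are independent, with means at least $3/8$ and variances at most $1/12$.

The nodes at depth $d$ have weights at most $4^{-d}$ and total weight at most 1. Hence $\sum_i\mu(v_i)^2\le4/3$. Thus $\Gamma$ has mean at least $3\Delta/8\ge3G+3$ and variance at most $1/9$. Chebyshev's inequality completes the proof. □

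If $G\ge8k+8$, Lemmas 3.5 and 3.7 show that every obstructed $w$ with $y(w)\ge0$ has $e(w)>k$.

**Theorem 3.9.** *For every integer $k\ge0$ and every $\eta>0$ there is a problem $(a_1,\dots,a_d:b)$, with distinct integers $a_i\in(b/4,b/2)$, that has the following property. For every $N\ge1$, all but a fraction $\eta$ of the demand vectors in $\{0,\dots,N\}^d$ give an excess greater than $k$.*

**Proof.** Take $G\ge\max\{8k+8,\,2/\eta\}$ and a tree with $\Delta\ge8G+8$. Choose $l\,\bar w(\tau)$ distinct rational lengths in the interior of the window of each type $\tau$, and let $b$ be a common denominator. Give these lengths independent demands, uniform on $\{0,\dots,N\}$.

The totals $w(\tau)$ are independent, with means $lN\bar w(\tau)/2$ and variances at most $lN^2\bar w(\tau)/4$. As $l\to\infty$, the vector $2w/(lN)$ tends to $\bar w$ in probability, uniformly in $N$. Hence $y(w)\ge0$ with probability tending to 1.

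Let $\zeta\ne1$ be a $Q$th root of unity. Pairing consecutive terms gives

$$\left|\frac{1+\zeta+\dots+\zeta^N}{N+1}\right|\le\frac{1+|1+\zeta|}{3}<1.$$

By Fourier inversion, the law of each $w(A_i)$ modulo $Q$ tends to the uniform law as $l\to\infty$, again uniformly in $N$. By Lemma 3.8, the probability that $e(w)\le k$ is at most $1/G+o(1)$. This is less than $\eta$ for large $l$. □

## 4. Cutting stock problems with uniformly distributed lengths

Fix $k\ge0$ and $0\le\alpha<1/3$. Take $G=8k+8$ and a tree with $\Delta\ge8G+8$. Choose $\theta$ so small that $\alpha'=1/3-5\theta$ exceeds $\alpha$. All windows lie above $\alpha'$. Let $\mathcal D$ be the set of integer vectors $d$ with $0\le d(\tau)<QD$ for every type $\tau$.

**Lemma 4.1.** *Let $w$ be a demand vector such that $y(w+d)\ge0$ for all $d\in\mathcal D$. Then $e(w+d)=k$ for some $d\in\mathcal D$.*

**Proof.** For one $d\in\mathcal D$, all components of $w+d$ are divisible by $D$. Then $y(w+d)$ is integral, and it is optimal by Lemma 3.5, so the excess is 0. For another $d$, the vector $w+d$ is obstructed by Lemma 3.8, so the excess is greater than $k$.

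Join these two vectors by unit steps within $\mathcal D$. Adding a piece increases each of $s$ and $\lceil r\rceil$ by 0 or 1. Each step therefore changes the excess by at most 1, and the value $k$ is attained. □

We use Donsker's theorem in the following form (see Billingsley (1999)). Let $U_1,U_2,\dots$ be independent and uniform on $(0,1]$, and put

$$Z_n(u)=n^{-1/2}\bigl(\#\{j\le n:U_j\le u\}-nu\bigr).$$

Then $Z_n$ converges in distribution to the Brownian bridge. The support of the bridge consists of all continuous functions $\xi$ with $\xi(0)=\xi(1)=0$. So for each such $\xi$ and each $\eta>0$, the probability that $\sup|Z_n-\xi|<\eta$ has a positive lower limit.

**Theorem 4.2.** *Let $k\ge0$ be an integer.*

(a) *Let $0\le\alpha<1/3$ and $1-\alpha\le\beta\le1$. If $I_n$ consists of $n$ independent lengths uniform on $(\alpha,\beta]$, then*

$$\liminf_{n\to\infty}\Pr\{e(I_n)=k\}>0.$$

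(b) *There are $c_k>0$, $n_k$ and $b_k$ such that, for all $n\ge n_k$ and $b\ge b_k$, at least $c_kb^n$ of the lists in $\{1,\dots,b\}^n$ have excess exactly $k$ for stock length $b$.*

**Proof.** In (b) we take $\alpha=0$ and $\beta=1$. We first force the survivors into the windows, and then use a bounded number of further pieces to adjust their numbers.

In the interior of the window of each type $\tau$, choose disjoint compact intervals $F_\tau$ and $K_\tau$ of positive length, with $F_\tau$ to the left of $K_\tau$. Let $g\ge0$ be continuous and supported in $\bigcup F_\tau$, with integral $\bar w(\tau)$ over $F_\tau$. Let $\psi$ be a positive multiple of the distance to $F=\operatorname{supp}g\cup\{1/2\}$. Choose the multiple so that the function $\varphi$ of (2.4) has $\varphi(\alpha)=0$. We also have $\varphi(1/2)=0$.

Call an instance *regular* if

* all its survivors lie in the windows,
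* each window contains a survivor to the left of $K_\tau$, and
* the vector $w$ counting the survivors satisfies the hypothesis of Lemma 4.1.

There is an $\eta>0$ such that (2.6) implies regularity for all $H\ge0$ and all sufficiently large $\nu$. Indeed, the first two conditions follow from Lemma 2.5. That lemma also gives

$$w(\tau)=\nu\bigl(\bar w(\tau)+O(\eta)\bigr)+H[\tau=T].$$

The last term only increases the coefficient of $\{T,T\}$. So every component of $y(w+d)$, for $d\in\mathcal D$, is at least $\nu(1-O(\eta))-O(1)$, with constants depending only on the tree.

Let $\sigma(t)=(t-\alpha)/(\beta-\alpha)$. Define $\xi$ by $\xi(\sigma(t))=-\varphi(t)$ for $\alpha\le t\le1/2$, and $\xi=0$ on $[\sigma(1/2),1]$. This function is continuous and vanishes at 0 and 1. Hence the event

$$\sup|Z_n-\xi|<\eta/5\tag{4.3}$$

has probability at least some $c>0$ for all large $n$.

In case (a), take the lengths to be $\alpha+(\beta-\alpha)U_j$. For $\alpha<t\le1/2$ we have $1-t\le\beta$. The expected numbers of pieces in $[t,1/2]$ and in $(1/2,1-t]$ are then equal, and

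$$W(t)=\sqrt n\,\Bigl(2Z_n(\sigma(\tfrac12))-Z_n(\sigma(t)-)-Z_n(\sigma(1-t))\Bigr),$$

where $Z_n(u-)$ denotes the left limit. So (4.3) implies (2.6) with $\nu=\sqrt n$ and $H=0$.

In case (b), take the lengths to be $\lceil bU_j\rceil/b$. With $i=\lceil bt\rceil$ and $b'=\lfloor b/2\rfloor$,

$$W(t)=\frac{n(2b'+1-b)}{b}+\sqrt n\left(2Z_n\Bigl(\frac{b'}b\Bigr)-Z_n\Bigl(\frac{i-1}b\Bigr)-Z_n\Bigl(\frac{b-i}b\Bigr)\right).$$

The first term is nonnegative and does not depend on $t$; call it $H$. The three arguments of $Z_n$ are within $1/b$ of $1/2$, $t$ and $1-t$. Since $\xi$ is uniformly continuous, (4.3) again implies (2.6) as soon as $b$ exceeds a bound independent of $n$.

In both cases, then, the first $n$ pieces form a regular instance with probability at least $c$. Condition on such a list, and choose $d$ by Lemma 4.1. Let $n'=QD(m+2P+2)$ and $K_0=(1-\alpha',1-\alpha)$. Consider the event that, among the next $n'$ pieces, exactly $d(\tau)$ fall in $K_\tau$ for each $\tau$ and all the others fall in $K_0$. Its probability is at least a constant $c'>0$ that does not depend on $n$, on $d$, or on $b$ when $b$ is large.

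On this event, Lemma 2.3 shows that the survivors of all $n+n'$ pieces lie in the windows and are counted by $w+d$. By Lemma 2.2 the excess is $k$. Thus a list of $n+n'$ pieces has excess $k$ with probability at least $cc'$, for all large $n$. □

**Corollary 4.4.** *Let $0\le\alpha<\beta\le1$ and $\alpha+\beta\ge1$. Let $I_n$ consist of the first $n$ terms of an infinite sequence of independent lengths uniform on $(\alpha,\beta]$. If $\alpha\ge1/3$, every $I_n$ has the IRU property. If $\alpha<1/3$, then with probability one the sequence $e(I_n)$ takes every nonnegative integer value infinitely often.*

**Proof.** If $\alpha\ge1/3$, any two survivors fit in a roll and no three do. Thus $r(I_n^\circ)=|I_n^\circ|/2$ and $s(I_n^\circ)=\lceil|I_n^\circ|/2\rceil$, and Lemma 2.2 applies.

If $\alpha<1/3$, the event that $e(I_n)=k$ infinitely often has positive probability by Theorem 4.2. It is invariant under finite permutations of the sequence. By the Hewitt–Savage zero-one law it has probability one. □

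## 5. Cutting stock problems with lengths of density $1+\varepsilon h$

In Section 4 the shape $\varphi$ was produced by a chance fluctuation. We now produce it by a small drift, which must serve infinitely many trees at once. Take $\theta=1/100$ and $\alpha=0$.

Construct trees $\mathcal T_1\subset\mathcal T_2\subset\cdots$ as follows, where $\mathcal T_k$ has $m_k$ split nodes. Let $\mathcal T_1$ be any tree with $\Delta\ge16$. Given $\mathcal T_k$, let $x_k$ be the second child of its last split node $v_{m_k}$. Obtain $\mathcal T_{k+1}$ by splitting $x_k$, and then nodes below $x_k$, until $\Delta\ge8(k+1)+8$. We apply Section 3 to $\mathcal T_k$ with $G=k$. Since (3.2) imposes only finitely many conditions on each $\ell_{i+1}$, a single sequence $(\ell_i)$ serves all the trees. A second child is neither first nor last, so $J(x_{k+1})$ lies in the interior of $J(x_k)$.

We identify each type $B_p$ of $\mathcal T_k$ with the $B$-type of $\mathcal T_{k+1}$ whose leaf has the same left endpoint. We do the same for $C_p$ with right endpoints. The types $A_i$, $A_*$ and $T$ keep their names. Every basic pattern of $\mathcal T_k$ is then a basic pattern of $\mathcal T_{k+1}$.

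In passing from $\mathcal T_k$ to $\mathcal T_{k+1}$, the windows of $A_*$, $B_{x_k}$ and $C_{x_k}$ shrink, and the other windows do not change. The windows of these two $B$- and $C$-types never shrink again. So every type $\tau\ne A_*$ has a final window. Fix a $C^\infty$ probability density $\chi_\tau$ with compact support in the interior of that window.

For each $j$, fix also a $C^\infty$ probability density $\chi^*_j$ with compact support in

$$Y_j=\{A(\lambda):-\ell_{m_j}/2<\lambda<-\ell_{m_j}/4\}.$$

The intervals $Y_j$ are disjoint. Let $\bar w_j$ be the sum of the basic patterns of $\mathcal T_j$, and put

$$g_j=\bar w_j(A_*)\chi_j^*+\sum_{\tau\ne A_*}\bar w_j(\tau)\chi_\tau .$$

Choose $\kappa_k>0$ so that, in $\mathcal T_k$, the inequality $\|d\|_1\le8\kappa_k$ implies $\|y(d)\|_\infty\le1/2$. Then choose $\gamma_1,\gamma_2,\ldots>0$ decreasing so fast that the series $g=\sum_j\gamma_jg_j$ converges uniformly with all its derivatives, and

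$$\sum_{j>k}\gamma_j\int g_j\le\kappa_k\gamma_k\qquad\text{for every }k.\tag{5.1}$$

Let $F=\operatorname{supp}g\cup\{1/2\}$. Every closed subset of $\mathbb R$ is the zero set of a nonnegative $C^\infty$ function. Let $\psi$ be such a function for $F\cup[1/2,\infty)$, and define $\varphi$ by (2.4). Then $\varphi$ and all its derivatives vanish at $1/2$.

For the next two lemmas we fix $k$ and work in $\mathcal T_k$. We distinguish three kinds of pieces.

* A piece is *ordinary* if it lies in a window.
* A piece is *weak of stage $j$*, for $j<k$, if it lies in $Y_j$. We count it as an $A_*$.
* A piece is a *stray* if it is a $B$- or $C$-piece that is not ordinary and whose position is in the interior of $J(x_k)$. We count it as a $B_{x_k}$ or $C_{x_k}$. It is shorter than every ordinary piece of that type.

Let $w$ count the survivors in this way. For $i\le m_k$, let $K_i$ be an interval of positive length in the window of $A_i$, to the right of the support of $\chi_{A_i}$.

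**Lemma 5.2.** *There is an $\eta_k>0$ such that $\sup|W-\nu\varphi|\le\eta_k\nu$, for some $\nu>0$, implies the following.*

(i) *Every survivor is ordinary, weak or a stray.*

(ii) *There are at most $2\kappa_k\gamma_k\nu$ stray survivors, and $\|w-\nu\sum_{j\le k}\gamma_j\bar w_j\|_1\le2\kappa_k\gamma_k\nu$.*

(iii) *For $j<k$ there are at most $\nu(\gamma_j+\gamma_k/(2k))\,\bar w_j(A_*)$ weak survivors of stage $j$.*

(iv) *For $i\le m_k$ there is a survivor of type $A_i$ to the left of $K_i$.*

**Proof.** The lengths of the three kinds form a relatively open subset of $[0,1/2]$. We check that this set contains $F$. It contains $1/2$ and the supports of $g_1,\dots,g_{k+1}$. The further $B$- and $C$-types used by later $g_j$ have positions in $J(x_{k+1})$, which is a compact subset of the interior of $J(x_k)$. The further $A$-pieces have $|\lambda|\le2\ell_{m_k}/5$, so they lie in a compact subset of the window of $A_*$. Lemma 2.5 now gives (i).

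For $j\le k$, the function $g_j$ gives mass $\bar w_j(\tau)$ to the lengths counted as $\tau$, and no mass to strays. The remaining terms of $g$ have total mass at most $\kappa_k\gamma_k$ by (5.1). The integral of $g$ over $Y_j$ is $\gamma_j\bar w_j(A_*)$. Since only finitely many intervals are involved, (ii), (iii) and (iv) follow from Lemma 2.5 when $\eta_k$ is small. □

**Lemma 5.3.** *If (i), (ii) and (iii) hold and $w$ is obstructed, then $s(I)-r(I)>k/8$.*

**Proof.** By Lemma 2.2 we may work with $I^\circ$. Take an optimal integral plan for it. Call a roll *exceptional* if it consists of three pieces counted as $A_*$, $B_{x_k}$ and $C_{x_k}$. Such a roll contains a stray, since otherwise $u'-u>\ell_{m_k}/2>\lambda$. Let $X\le2\kappa_k\gamma_k\nu$ be the number of exceptional rolls, and let $w'$ count the pieces in the other rolls.

Each of these other rolls becomes a pattern of $\mathcal T_k$ when its pieces are replaced by the types as which they are counted. This needs checking only for a triple $ABC$ whose positions lie in leaves $p\le q$.

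* If $p=q=x_k$, the roll contains some $A_j$ with $j\le m_k=\rho(x_k)$, and so it gives a pattern.
* Otherwise $\lambda\ge u'-u>0$. The $A$-piece is then ordinary, and Lemma 3.3 applies.

Therefore $s(I^\circ)\ge X+s(w')$.

The vectors $w$ and $w'$ differ only in the components $A_*$, $B_{x_k}$ and $C_{x_k}$. Suppose that $x_k$ is not below $v_i$. Then all leaves $x$ below $v_i$ lie on the same side of $x_k$, so $f_x(w)-f_x(w')$ is the same integer for all of them. Hence $\delta_i$ is the same for $w$ and $w'$. The nodes on the path to $x_k$ have total weight at most $4/3$. It follows that $\Gamma(w')\ge\Gamma(w)-4/3\ge2k$, and Lemma 3.7 gives

$$s(I^\circ)>X+1\cdot y(w')+k/8.$$

It remains to prove that $r(I^\circ)\le X+1\cdot y(w')$. By (ii) and the equality $\|w-w'\|_1=3X$, the vector $w'$ is within $8\kappa_k\gamma_k\nu$ of $\nu\sum_{j\le k}\gamma_j\bar w_j$ in the 1-norm. By the choice of $\kappa_k$, the coefficient in $y(w')$ of a basic pattern $S$ is at least

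$$\nu\left(\frac{\gamma_k}2+\sum_{j<k}\gamma_j\,[S\text{ is basic in }\mathcal T_j]\right).$$

So $y(w')\ge0$. Moreover, for all $j<k$ simultaneously, we can reserve weight $\nu(\gamma_j+\gamma_k/(2k))$ on each basic pattern of $\mathcal T_j$.

By (iii), the weight reserved for $j$ has enough places of type $A_*$ for all weak pieces of stage $j$. These pieces fit there, because they are of type $A_*$ in $\mathcal T_j$ and the windows in $\mathcal T_k$ are contained in the corresponding windows in $\mathcal T_j$. Ordinary pieces and strays fit in any place of their type. Thus $y(w')$ gives a fractional plan for the pieces outside the exceptional rolls. Adding those $X$ rolls proves the bound. □

**Theorem 5.4.** *There is a $C^\infty$ function $h$ on $[0,1]$, with $|h|\le1$ and $\int h=0$, that has the following property. Fix $\varepsilon\in(0,1)$, and let $I_n$ consist of $n$ independent lengths with density $1+\varepsilon h$. Then for every constant $k_0$,*

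$$\Pr\{e(I_n)>k_0\}\to1\qquad\text{as }n\to\infty.$$

**Proof.** For $0\le t\le1/2$ put $h(t)=-c\varphi'(t)$ and $h(1-t)=-h(t)$, with $c>0$ so small that $|h|\le1$. The function $h$ is smooth because all derivatives of $\varphi$ vanish at $1/2$. The expectation of $W(t)$ is

$$2\varepsilon n\int_t^{1/2}h=\nu\varphi(t),\qquad\text{where }\nu=2c\varepsilon n.$$

By the Glivenko–Cantelli theorem, $\sup|W/\nu-\varphi|\to0$ in probability.

Fix $k$. Let $K_0=(0.8,1)$ and $K=K_0\cup K_1\cup\dots\cup K_{m_k}$. Draw independent lengths from the given law conditioned on $K$, and record modulo $Q$ how many fall in each of $K_1,\dots,K_{m_k}$. This is a random walk on $(\mathbb Z/Q\mathbb Z)^{m_k}$ whose steps are the unit vectors and zero, each with positive probability. Its law therefore tends to the uniform law. Fix $n'$ so that after $n'$ draws the total variation distance is at most $1/k$.

With probability tending to 1, at least $n'$ pieces of $I_n$ lie in $K$. Delete the first $n'$ of them, and call the remaining list $I'_n$. Given $I'_n$ and the indices of the deleted pieces, these pieces are independent and follow the law conditioned on $K$. The deletion changes $W$ by at most $n'$. So both $I_n$ and $I_n'$ satisfy the conclusions of Lemma 5.2 with probability tending to 1.

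Condition on a list $I'_n$ that satisfies them, and restore the deleted pieces. By (iv) and Lemma 2.3, a piece in $K_i$ with $i\ge1$ increases $w(A_i)$ by one and changes no other component. A piece in $K_0$ does not change $w$. By Lemma 3.8, the resulting vector $w$ is obstructed with conditional probability at least $1-2/k$. Lemma 5.3 now gives

$$\liminf_{n\to\infty}\Pr\{e(I_n)>k/8-1\}\ge1-2/k.$$

Since $k$ is arbitrary, the theorem follows. □

## 6. Conclusion

For lengths uniform on $(0,1]$, no constant bounds the excess with probability tending to one. The IRU property itself obeys no zero-one law: by the cases $k=0$ and $k=1$ of Theorem 4.2, its probability stays away from both 0 and 1.

Both extremes occur arbitrarily near the uniform density. Theorem 5.4 gives densities for which this probability tends to 0. For the density $1+\varepsilon(2t-1)$, with $0<\varepsilon<1$, it tends to 1. Indeed, in that case $W(t)/n$ tends uniformly to $-2\varepsilon(1/2-t)^2$. By Lemma 2.5 all survivors are longer than $1/3$ with probability tending to 1, and the excess is then zero as in Corollary 4.4.

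We have not proved that the probabilities in Theorem 4.2 converge, and our trees are far too large to indicate their true size. It would be of interest to know the limiting probability of the IRU property for uniform lengths, if it exists, and whether the density in Theorem 5.4 can be taken analytic.

## References

P. Billingsley, *Convergence of probability measures*, 2nd edition (Wiley, New York, 1999).

A. Caprara, M. Dell'Amico, J.C. Díaz-Díaz, M. Iori and R. Rizzi, "Friendly bin packing instances without integer round-up property", *Mathematical Programming* 150 (2015) 5–17.

P. Chalermsook and J. Chuzhoy, "Resource minimization for fire containment", *Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms* (2010).

I. Doron-Arad, "Additive $\Omega(\log^*\mathrm{OPT})$ gap for bin packing with three items per bin", arXiv:2611.09447 (2026).

P.C. Gilmore and R.E. Gomory, "A linear programming approach to the cutting-stock problem", *Operations Research* 9 (1961) 849–859.

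R.E. Gomory, "On the relation between integer and noninteger solutions to linear programs", *Proceedings of the National Academy of Sciences* 53 (1965) 260–265.

R. Hoberg and T. Rothvoss, "A logarithmic additive integrality gap for bin packing", *Proceedings of the 28th ACM-SIAM Symposium on Discrete Algorithms* (2017).

W. Knödel, "A bin packing algorithm with complexity $O(n\log n)$ and performance 1 in the stochastic limit", *Lecture Notes in Computer Science* 118 (1981) 369–378.

G.S. Lueker, "An average-case analysis of bin packing with uniformly distributed item sizes", Technical Report 181, Department of Information and Computer Science, University of California (Irvine, CA, 1982).

O. Marcotte, "The cutting stock problem and integer rounding", *Mathematical Programming* 33 (1985) 82–92.

O. Marcotte, "An instance of the cutting stock problem for which the rounding property does not hold", *Operations Research Letters* 4 (1986) 239–243.

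OpenAI, "Additive hardness and unbounded configuration gaps in bin packing", preprint, github.com/openai/math (2026).

W.T. Rhee, "Optimal bin packing of items of sizes uniformly distributed over [0,1]", *Mathematics of Operations Research* 18 (1993) 694–704.

A. Ripatti, "Slot trees and the additive configuration gap in bin packing", arXiv:2612.24601 (2026).

G. Scheithauer and J. Terno, "The modified integer round-up property of the one-dimensional cutting stock problem", *European Journal of Operational Research* 84 (1995) 562–571.

G. Wäscher and T. Gau, "Heuristics for the integer one-dimensional cutting stock problem: a computational study", *OR Spektrum* 18 (1996) 131–144.
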